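\documentclass[a4paper]{llncs}

\usepackage[utf8]{inputenc}
\usepackage{amsmath}
\usepackage{amsfonts}

\title{Shared Information and Shared Knowledge -- A Non-Negative Decomposition That Matches Them up to Three Bits for Noiseless Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\newcommand{\Scal}{\mathcal{S}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Fb}{\mathbb{F}}
\DeclareMathOperator{\Ent}{Ent}

\begin{document}

\maketitle

\begin{abstract}
  How much information about a random variable $S$ do several observers share?
  If each of them sees a function of~$S$, then the game theoretic notion of
  shared knowledge suggests a value. For two independent uniform bits it is
  $\log(4/3)$, as proposed by Bertschinger, Rauh, Olbrich and Jost. The shared
  exclusion measure extends this value to noisy observations, but it produces
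  negative terms. The non-negative measure of Williams and Beer can exceed the
  value by arbitrarily many bits.

  We construct an explicit and continuous measure of shared information, for any
  number of finite random variables, whose partial information decomposition is
  non-negative. It vanishes precisely when no pair of states of $S$ is
  distinguished by all observers. When the observations are functions of~$S$, it
  is at least the value of shared knowledge, and it exceeds this value by less
  than three bits and by at most a factor of three, regardless of the number of
  observers.

  We also prove a lower bound for all non-negative decompositions that are
  defined for any number of variables and invariant under relabelling. On
  pairwise independent linear functions of a uniform bit string, none of them
  falls more than $\log_2 9$ bits below the value of shared knowledge. For
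  $k\le 2^b$ independent uniform strings of $b$ bits, the least possible shared
  information about their concatenation is $b-\log_2 k$, up to three bits.
\end{abstract}

\section{Introduction}

Information decompositions describe how the information about a random variable
$S$ is distributed over the components $X_1,\dots,X_n$ of a system. In the
partial information (PI) decomposition of Williams and Beer~\cite{WB}, all terms
are derived from a single function, the shared information. Their measure
$I_{\min}$ makes all terms non-negative, but its values are widely considered too
large~\cite{BROJ,HSP}.

As an example, let $S$ be a uniformly chosen point of the affine plane over a
field with $q$ elements, and consider $q+1$ agents, one for each direction. Each
agent learns the line through $S$ in her own direction. These lines cover the
plane, so there is not a single point that all agents can rule out.
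Nevertheless, according to $I_{\min}$ they share $\log q$ bits, which is
everything that any one of them knows.

Bertschinger, Rauh, Olbrich and Jost~\cite{BROJ} proposed to take guidance from
the notion of shared knowledge in game theory. If two agents each see one of two
independent uniform bits, then exactly one of the four states is ruled out by
both. This led them to suggest the value $\log(4/3)$. The value zero, which is
required by the identity axiom of Harder, Salge and Polani~\cite{HSP}, later
turned out to be incompatible with a non-negative, relabelling invariant
decomposition for three variables~\cite{RBOJ,MMWG}. The value $\log(4/3)$ is
realized by the shared exclusion measure of Makkeh, Gutknecht and
Wibral~\cite{MGW}, which builds on work of Finn and Lizier~\cite{FL}. This
measure gives a non-negative decomposition as long as all observations are
functions of~$S$. In general it does not: for $S=X_1\oplus X_2$ the shared
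information itself is negative.

On the other side, the invariant measures known to us that are non-negative for
any number of variables do not reflect shared knowledge. These are $I_{\min}$,
the minimum $I_I$ of the mutual informations~\cite{BROJ}, and the refinement of
$I_{\min}$ by Mages, Anastasiadi and Rohner~\cite{MAR}. All three return $\log q$
in the example above. We refer to~\cite{Liardi} for a survey of the proposed
measures. In this paper we show that non-negativity for all distributions can be
had at a bounded price: for noiseless observations, one need never exceed the
value of shared knowledge by as much as three bits.

In Section~\ref{sec:properties} we recall the properties of shared information
and define the value of shared knowledge. In Section~\ref{sec:pairs} we write the
mutual information as a sum of terms, each of which compares two states of $S$
and satisfies the data processing inequality. In Section~\ref{sec:Istar} we use
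these terms to define a measure~$I_*$, show that it gives a non-negative
decomposition, and determine when it vanishes (Theorem~\ref{thm:measure}). In
Section~\ref{sec:noiseless} we compare $I_*$ with shared knowledge when the
observations are functions of~$S$ (Theorem~\ref{thm:main}). These two theorems
are our main result. In Section~\ref{sec:lower} we show that, for pairwise
independent linear observations of a uniform bit string, no invariant measure
that is non-negative for any number of variables improves on $I_*$ by more than a
constant (Theorem~\ref{thm:lower}). We conclude with the question of exact
equality, which we leave open.

\section{Properties of Shared Information and the Value of Shared Knowledge}
\label{sec:properties}

All random variables take finitely many values, and $\Scal$ denotes the set of
states of $S$ that have positive probability. We write $\log$ for the binary
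logarithm, $\ln$ for the natural logarithm, and $x_+=\max\{x,0\}$. Let
$\A_1,\dots,\A_k$ be non-empty subsets of $\{X_1,\dots,X_n\}$, each considered as
one random variable. With the notation of~\cite{BROJ}, a measure of shared
information should have the following properties:
\begin{itemize}
\item[\textbf{(GP)}] $I_\cap(S:\A_1;\dots;\A_k)\ge0$.
  \hfill\emph{(global positivity)}
\item[\textbf{(S$_0$)}] The order of $\A_1,\dots,\A_k$ is irrelevant.
  \hfill\emph{(weak symmetry)}
\item[\textbf{(I)}] $I_\cap(S:\A)=I(S:\A)$.
  \hfill\emph{(self-redundancy)}
\item[\textbf{(M)}] A further argument $\A_{k+1}$ does not increase $I_\cap$, and
  it has no effect if it contains one of $\A_1,\dots,\A_k$.
  \hfill\emph{(monotonicity)}
\end{itemize}
For a non-empty antichain $\beta$ of non-empty subsets of $\{X_1,\dots,X_n\}$,
write $\beta\le(\A_1,\dots,\A_k)$ if every $\A_i$ contains a member of~$\beta$.
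By Möbius inversion there are unique numbers $I_\partial(S:\beta)$ such that
\begin{equation}
  \label{eq:moebius}
  I_\cap(S:\A_1;\dots;\A_k)=\sum_{\beta\le(\A_1,\dots,\A_k)}I_\partial(S:\beta).
\end{equation}
They form the PI decomposition. We ask for two more properties:
\begin{itemize}
\item[\textbf{(LP)}] $I_\partial(S:\beta)\ge0$ for all $\beta$.
  \hfill\emph{(local positivity)}
\item[\textbf{(Inv)}] $I_\cap(S:\A_1;\dots;\A_k)$ depends only on the joint
  distribution of the $k+1$ variables $S,\A_1,\dots,\A_k$, up to relabelling the
  possible states of each of them.
  \hfill\emph{(invariance)}
\end{itemize}
We call $I_\cap$ \emph{admissible} if it has these six properties for every $n$
and every joint distribution.

The following lemma is the standard way to obtain local positivity. It underlies
the proof for $I_{\min}$ in~\cite{WB}; see~\cite{JR} for a general formulation.

\begin{lemma}
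  \label{lem:min}
  Let $\mu$ be a $\sigma$-finite measure, and let $F_\omega(\A)\ge0$ be measurable
  in~$\omega$. Suppose that $F_\omega(\B)\le F_\omega(\A)$ for $\B\subseteq\A$ and
  that $\int F_\omega(\A)\,d\mu(\omega)=I(S:\A)$. Then
  $I_\cap=\int\min_iF_\omega(\A_i)\,d\mu(\omega)$ satisfies
  \textup{\textbf{(GP)}}, \textup{\textbf{(S$_0$)}}, \textup{\textbf{(I)}},
  \textup{\textbf{(M)}} and \textup{\textbf{(LP)}}.
\end{lemma}
\begin{proof}
  Only \textbf{(LP)} needs an argument. For $y>0$ the family
  $\{\A:F_\omega(\A)>y\}$ is closed under supersets. Let $\beta(\omega,y)$ be the
  set of its minimal members. Then $\min_iF_\omega(\A_i)>y$ if and only if
  $\beta(\omega,y)$ is non-empty and $\beta(\omega,y)\le(\A_1,\dots,\A_k)$.
  Integrating over $y$ and $\omega$, we see that~\eqref{eq:moebius} is solved by
  taking for $I_\partial(S:\beta)$ the measure of the set
  $\{(\omega,y):\beta(\omega,y)=\beta\}$.\qed
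\end{proof}

We say that the observations $\A_1,\dots,\A_k$ are \emph{noiseless} if they are
functions of~$S$. This is the partition model of knowledge in game
theory~\cite{Aumann}. In the state~$s$, agent $i$ considers possible the states in
the cell $C_i(s)=\{t\in\Scal:\A_i(t)=\A_i(s)\}$, and she knows the events that
contain this cell. An event is \emph{shared knowledge} if all agents know it, that
is, if it contains
\begin{equation*}
  N(s)=C_1(s)\cup\dots\cup C_k(s).
\end{equation*}
We therefore define the \emph{value of shared knowledge} as
\begin{equation*}
  I_{SK}(S:\A_1;\dots;\A_k)=-\sum_s p(s)\log p(N(s)).
\end{equation*}
This is the shared exclusion measure of~\cite{MGW}, restricted to noiseless
observations. It also fits the geometric picture of~\cite{BROJ}: if the shared
information is represented by the posteriors $p(\,\cdot\,|N(s))$, then both
functions $SI_{lr}$ and $SI_{KL}$ defined there are equal to~$I_{SK}$.

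\section{Mutual Information as a Sum over Pairs of States}
\label{sec:pairs}

In Sections~\ref{sec:pairs} to~\ref{sec:noiseless} all information quantities,
including $I_{SK}$, are measured in nats, unless bits are named explicitly.

The measure $I_{\min}$ arises from Lemma~\ref{lem:min} when $\omega$ is a state $s$
and $F_s(\A)=D(p(\A|s)\|p(\A))$. For a noiseless observation this term depends only
on the probability of the cell of~$s$. We need terms that notice \emph{which}
states lie in the cell. One obtains them by testing the cell against randomly
drawn states. The difficulty is to do this for noisy observations, so that each
term is monotone in $\A$ and the terms add up to the mutual information exactly.
Comparisons between pairs of states are known to give upper and lower bounds on
the mutual information~\cite{KT}, but bounds do not suffice here.

For $w:\Scal\to[0,\infty)$ with mean $\bar w=\sum_sp(s)w_s$, let
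\begin{equation*}
  \Ent(w)=\sum_sp(s)\,w_s\ln w_s-\bar w\ln\bar w .
\end{equation*}
Then $I(S:\A)=\sum_a\Ent(p(a|\,\cdot\,))$. For $0<u<1$ define
\begin{equation*}
  \Psi(u)=\frac{-u\ln u}{1-u},\qquad
  K(u)=\sum_{m=0}^\infty\frac{(1-u)^m}{m+2}=\frac{-\ln u-(1-u)}{(1-u)^2},
\end{equation*}
and let $K(1)=\frac12$. One checks directly that $0<\Psi\le1$ and
\begin{equation}
  \label{eq:PsiK}
  \Psi'(u)=K(u),\qquad u(1-u)K(u)=\Psi(u)-u .
\end{equation}

The next identity was suggested by letting the prior of $S$ follow a neutral
Wright--Fisher diffusion, whose transition law is a mixture of Dirichlet
distributions on random samples~\cite{EG}. The proof does not use this picture.

\begin{lemma}
  \label{lem:identity}
  Let $w\ne0$, and let $u(\lambda)=\sum_rp(r)\frac{\lambda w_r}{1+\lambda w_r}$. Then
  \begin{equation*}
    \Ent(w)=\sum_{s,t\,:\,w_s>w_t}p(s)p(t)\,(w_s-w_t)^2
    \int_0^\infty\frac{K(u(\lambda))}{(1+\lambda w_s)^2(1+\lambda w_t)^2}\,d\lambda .
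  \end{equation*}
\end{lemma}
\begin{proof}
  Put $h_s=\lambda w_s/(1+\lambda w_s)$, so that $u\in(0,1)$ is the mean of $h$ for
  $\lambda>0$. We have
  \begin{equation*}
    h_s-h_t=\frac{\lambda(w_s-w_t)}{(1+\lambda w_s)(1+\lambda w_t)},
  \end{equation*}
  and $\sum_{s,t}p(s)p(t)(h_s-h_t)_+^2$ is the variance $V(\lambda)$ of~$h$. Hence
  the right hand side in the lemma equals $\int_0^\infty\lambda^{-2}VK(u)\,d\lambda$.
  From $\lambda\,dh_s/d\lambda=h_s-h_s^2$ we get $V=u(1-u)-\lambda\,du/d\lambda$.
  With~\eqref{eq:PsiK} this gives
  \begin{equation*}
    \frac{VK(u)}{\lambda^2}
    =-\frac{d}{d\lambda}\,\frac{\Psi(u)}{\lambda}-\frac{u}{\lambda^2}.
  \end{equation*}
  Since $\Psi$ is bounded, the integral over $[\varepsilon,\infty)$ is
  \begin{equation*}
    \frac{\Psi(u(\varepsilon))}{\varepsilon}
    +\sum_{s\,:\,w_s>0}p(s)\,w_s\ln\frac{\varepsilon w_s}{1+\varepsilon w_s}.
  \end{equation*}
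  As $\varepsilon\to0$ we have $u(\varepsilon)=\varepsilon\bar w+O(\varepsilon^2)$,
  so the first term is $-\bar w\ln(\varepsilon\bar w)+o(1)$. The second term is
  $\sum_sp(s)w_s\ln w_s+\bar w\ln\varepsilon+o(1)$. The sum tends to~$\Ent(w)$.\qed
\end{proof}

The powers in the series for $K$ can be generated by sampling: if $r_1,\dots,r_m$
are drawn independently from $p(S)$, then
$(1-u(\lambda))^m=\E\prod_j(1+\lambda w_{r_j})^{-1}$. We now show that the terms
obtained for each fixed sample are convex. We will need this for more general
factors than $1/(1+x)$. A \emph{damping function} is a continuous non-increasing
function $f:[0,\infty)\to(0,1]$ such that $f(0)=1$ and $\ln f$ is convex. Given
states $s,t,r_1,\dots,r_m$, not necessarily distinct, and damping functions
$f_1,\dots,f_m$, define
\begin{equation}
  \label{eq:phi}
  \varphi(w)=(w_s-w_t)^2\int_0^\infty
  \frac{\prod_{j=1}^mf_j(\lambda w_{r_j})}{(1+\lambda w_s)^2(1+\lambda w_t)^2}\,d\lambda
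  \qquad\text{if }w_s>w_t,
\end{equation}
and $\varphi(w)=0$ otherwise. The argument for subadditivity below is a log-convex
counterpart of Ball's construction of norms from log-concave functions~\cite{Ball}.

\begin{lemma}
  \label{lem:convex}
  The function $\varphi$ is continuous on $[0,\infty)^{\Scal}$. It satisfies
  $0\le\varphi(w)\le w_s$, $\varphi(\theta w)=\theta\varphi(w)$ for $\theta\ge0$, and
  $\varphi(w+w')\le\varphi(w)+\varphi(w')$.
\end{lemma}
\begin{proof}
  The integrand in~\eqref{eq:phi} is at most $(1+\lambda w_s)^{-2}$, whose integral
  is $1/w_s$. This gives $\varphi(w)\le w_s$, and hence continuity where $w_s=0$.
  Where $w_s>0$, continuity follows by dominated convergence. Homogeneity follows
  by rescaling~$\lambda$.

  By continuity it suffices to prove subadditivity for $w_s,w'_s>0$. The integrand
  equals $e^{-\Gamma(\lambda w)}$, where
  \begin{equation*}
    \Gamma(x)=2\ln(1+x_s)+2\ln(1+x_t)-\sum_j\ln f_j(x_{r_j})
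  \end{equation*}
  is concave. The function $\lambda\mapsto\Gamma(\lambda w)$ increases continuously
  and strictly from $0$ to~$\infty$. So for each $\tau>0$ there is a unique
  $y_\tau(w)>0$ with $\Gamma(w/y_\tau(w))=\tau$. Writing
  $e^{-\Gamma}=\int_\Gamma^\infty e^{-\tau}d\tau$ and exchanging the integrals, we find
  \begin{equation}
    \label{eq:layers}
    \varphi(w)=\int_0^\infty\frac{(w_s-w_t)_+^2}{y_\tau(w)}\,e^{-\tau}\,d\tau .
  \end{equation}
  Fix $\tau$, and let $y=y_\tau(w)$ and $y'=y_\tau(w')$. The vector $(w+w')/(y+y')$ is
  a convex combination of $w/y$ and $w'/y'$, so $\Gamma$ is at least $\tau$ there.
  Thus $y_\tau(w+w')\ge y+y'$. With $\Delta=(w_s-w_t)_+$ and $\Delta'=(w'_s-w'_t)_+$,
  the Cauchy--Schwarz inequality gives
  \begin{equation*}
    \frac{(w_s+w'_s-w_t-w'_t)_+^2}{y_\tau(w+w')}
    \le\frac{(\Delta+\Delta')^2}{y+y'}\le\frac{\Delta^2}{y}+\frac{\Delta'^2}{y'}.
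  \end{equation*}
  Inserting this in~\eqref{eq:layers} proves the claim.\qed
\end{proof}

\section{The Function $I_*$}
\label{sec:Istar}

It remains to choose the damping functions. Lemma~\ref{lem:identity} only requires
that they equal $1/(1+x)$ on average. To see how to use this freedom, think of $s$
as the true state, and let $w$ be the indicator of the cell of~$s$. Then
$\varphi(w)=0$ if $t$ lies in the cell. Otherwise $\varphi(w)=1$ if no $r_j$ lies in
the cell, and a single $r_j$ in the cell reduces the value to $\xi(f_j)$, where
\begin{equation*}
  \xi(f)=\int_0^\infty\frac{f(\lambda)}{(1+\lambda)^2}\,d\lambda .
\end{equation*}
From the point of view of shared knowledge, one state that one agent fails to rule
out should destroy the whole term. So $\xi(f)$ should be very small with a fair
probability. The obvious choice, $f(x)=e^{-cx}$ with a standard exponential
variable~$c$, is not good enough: here $\xi(f)\ge1/(c+2)$, and the integral
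in~\eqref{eq:G} below diverges. We therefore give $c$ a polynomial tail and collect
the difference in one additional damping function.

\begin{lemma}
  \label{lem:damping}
  There is a random damping function $f$ with $\E f(x)=1/(1+x)$ for all $x\ge0$,
  such that $G(y)=\Pr(\xi(f)\le y)$ is positive for $y>0$ and
  \begin{equation}
    \label{eq:G}
    \int_0^1\Big(\ln\frac{y}{G(y)}\Big)_+dy<2 .
  \end{equation}
\end{lemma}
\begin{proof}
  Consider
  \begin{equation*}
    R(x)=\frac1{1+x}-\int_3^\infty3c^{-4}e^{-cx}\,dc,\qquad R(0)=\frac{26}{27}.
  \end{equation*}
  For $j=0,1,2$ put $L_j=(1+x)^{j+1}\int_3^\infty3c^{j-4}e^{-cx}\,dc$. Since
  $e^{-cx}\le(1+x)^{-3}$ for $c\ge3$, we have
  $0<L_0<L_1<L_2\le\int_3^\infty3c^{-2}dc=1$. For $x>0$,
  \begin{equation*}
    (1+x)R=1-L_0,\qquad-(1+x)^2R'=1-L_1,\qquad(1+x)^3R''=2-L_2 .
  \end{equation*}
  Hence $R>0$, $R'<0$ and $(1+x)^4(RR''-R'^2)\ge(1-L_0)-(1-L_1)^2\ge0$. This shows
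  that $R/R(0)$ is a damping function.

  Let $c$ have density $3c^{-4}$ on $[1,\infty)$. Put $f(x)=e^{-cx}$ if $c\ge3$, and
  $f=R/R(0)$ if $c<3$. Since $\Pr(c<3)=R(0)$, the mean of $f(x)$ is $1/(1+x)$. In
  particular, $\E\,\xi(f)=\frac12$.

  If $c\ge3$, then $\xi(f)\le1/c$. If $c<3$, then $\xi(f)$ takes a fixed value, which
  is at most $\frac12\cdot\frac{27}{26}=\frac{27}{52}$. Therefore $G(y)\ge y^3$ for
  $y\le\frac13$, $G(y)\ge\frac1{27}$ for $y\ge\frac13$, and $G(y)=1$ for
  $y\ge\frac{27}{52}$. The integral in~\eqref{eq:G} is thus at most
  \begin{equation*}
    \int_0^{1/3}2\ln\frac1y\,dy+\Big(\frac{27}{52}-\frac13\Big)\ln\frac{27^2}{52}
    =\frac23(1+\ln3)+\frac{29}{156}\ln\frac{729}{52},
  \end{equation*}
  which is less than $1.4+0.5$.\qed
\end{proof}

We can now define our measure. Let $s,t,r_1,r_2,\dots$ be drawn from $p(S)$, and
let $f_1,f_2,\dots$ be copies of the random function just constructed, all of them
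independent. For $m\ge0$ let $\varphi_m$ be the function~\eqref{eq:phi} built from
$s,t,r_1,\dots,r_m$ and $f_1,\dots,f_m$. Put
\begin{equation}
  \label{eq:Istar}
  \begin{aligned}
    F_m(\A)&=\sum_a\varphi_m\big(p(a|\,\cdot\,)\big),\\
    I_*(S:\A_1;\dots;\A_k)&=\sum_{m=0}^\infty\frac1{m+2}\,\E\min_iF_m(\A_i).
  \end{aligned}
\end{equation}
We say that $\A$ \emph{distinguishes} two states $s,t\in\Scal$ if $p(\A|s)\ne p(\A|t)$.

\begin{theorem}
  \label{thm:measure}
  The function $I_*$ is admissible. For fixed finite state spaces it is continuous
  in the joint distribution, also at the boundary of the simplex. It vanishes if and
  only if no pair of states in $\Scal$ is distinguished by all of $\A_1,\dots,\A_k$.
\end{theorem}
\begin{proof}
  Suppose that $p(b|\,\cdot\,)=\sum_a\kappa(b|a)\,p(a|\,\cdot\,)$ for a stochastic
  matrix~$\kappa$, as is the case if $\B$ is a function of~$\A$. By
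  Lemma~\ref{lem:convex},
  \begin{equation}
    \label{eq:dpi}
    F_m(\B)\le\sum_b\sum_a\kappa(b|a)\,\varphi_m\big(p(a|\,\cdot\,)\big)=F_m(\A).
  \end{equation}
  By Lemma~\ref{lem:damping}, $\E\prod_{j\le m}f_j(\lambda w_{r_j})=(1-u(\lambda))^m$.
  All terms are non-negative, so we may exchange sums and integrals, and
  Lemma~\ref{lem:identity} becomes $\sum_m\E\varphi_m(w)/(m+2)=\Ent(w)$. This also
  holds for $w=0$. Summing over the vectors $w=p(a|\,\cdot\,)$ gives
  \begin{equation}
    \label{eq:self}
    \sum_{m=0}^\infty\frac{\E F_m(\A)}{m+2}=I(S:\A).
  \end{equation}
  Thus Lemma~\ref{lem:min} applies. Property \textbf{(Inv)} is clear from the
  definition, and so $I_*$ is admissible.

  For continuity, write $\E\min_iF_m(\A_i)$ as the average over $f_1,\dots,f_m$ of a
  finite sum of terms $p(s)p(t)p(r_1)\cdots p(r_m)\min_iF_m(\A_i)$. Such a term
  involves only the conditional distributions given $s,t,r_1,\dots,r_m$, so it is
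  continuous where these states have positive probability. Elsewhere it is zero, and
  it is continuous there as well, since $F_m(\A)\le\sum_ap(a|s)=1$. By bounded
  convergence, each term of the series~\eqref{eq:Istar} is continuous. The same holds
  for~\eqref{eq:self} with $\A=\A_1$, and this series has a continuous sum. By Dini's
  theorem it converges uniformly on the simplex. It dominates~\eqref{eq:Istar} term by
  term, so~\eqref{eq:Istar} converges uniformly, too.

  Finally, $\varphi_m(w)>0$ if and only if $w_s>w_t$. Hence $F_m(\A)>0$ if and only if
  $p(a|s)>p(a|t)$ for some~$a$, which means that $\A$ distinguishes $s$ and~$t$. Every
  pair of states in $\Scal$ is drawn with positive probability, and the last statement
  follows.\qed
\end{proof}

Note that $I_*$ depends only on the distributions of the pairs $(S,\A_i)$.
By~\eqref{eq:dpi} it cannot increase when one of the observations is sent through a
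noisy channel.

\section{The Case of Noiseless Observations}
\label{sec:noiseless}

For noiseless observations, let
\begin{equation*}
  \delta=\sum_sp(s)\big(1-p(N(s))\big)
\end{equation*}
be the probability that two independent draws of $S$ are distinguished by all agents.

\begin{theorem}
  \label{thm:main}
  Let $S$ have any distribution, and let $\A_1,\dots,\A_k$ be functions of~$S$. Then
  $I_{SK}\le I_*\le I_{SK}+2\delta$, measured in nats. In particular,
  \begin{equation*}
    I_{SK}\;\le\;I_*\;\le\;3\,I_{SK}
    \qquad\text{and}\qquad
    I_*\;<\;I_{SK}+3\text{ bits}.
  \end{equation*}
\end{theorem}
\begin{proof}
  We fix $s$ and write $\E_s$ for the average over $t$, the $r_j$ and the~$f_j$. For a
  set $C\subseteq\Scal$ containing~$s$, let
  \begin{equation*}
    \Phi_m(C)=\mathbf{1}[t\notin C]\int_0^\infty
    \prod_{j\le m\,:\,r_j\in C}f_j(\lambda)\;\frac{d\lambda}{(1+\lambda)^2}.
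  \end{equation*}
  This quantity lies in $[0,1]$, and it cannot increase when $C$ grows. The vectors
  $p(a|\,\cdot\,)$ of $\A_i$ are the indicators of its cells, and only the cell of $s$
  contributes to $F_m(\A_i)$. Hence $F_m(\A_i)=\Phi_m(C_i(s))$, and
  \begin{equation*}
    I_*=\sum_sp(s)J(s),\qquad\text{where }
    J(s)=\sum_m\frac1{m+2}\,\E_s\min_i\Phi_m(C_i(s)).
  \end{equation*}

  Let $v=p(C)$, and substitute $\eta=\lambda/(1+\lambda)$. Each index $j$ contributes a
  factor with mean $1-v+v/(1+\lambda)=1-v\eta$. Since $\Psi'=K$, we obtain
  \begin{equation}
    \label{eq:mean}
    \sum_m\frac{\E_s\Phi_m(C)}{m+2}=(1-v)\int_0^1K(v\eta)\,d\eta=-\ln v .
  \end{equation}
  From now on let $N=N(s)$ and $v=p(N)$. Every cell $C_i(s)$ is contained in~$N$, so
  $\min_i\Phi_m(C_i(s))\ge\Phi_m(N)$, and~\eqref{eq:mean} gives $J(s)\ge-\ln v$.

  For the upper bound we use that every point of $N$ lies in some cell $C_i(s)$. If
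  $t\in N$, then the minimum is zero. If $r_j\in N$ for some $j\le m$, then it is at
  most $\xi(f_j)$. Thus
  \begin{equation*}
    \min_i\Phi_m(C_i(s))\le\mathbf{1}[t\notin N]\cdot Y_m,\qquad
    Y_m=\min\big(\{1\}\cup\{\xi(f_j):j\le m,\ r_j\in N\}\big).
  \end{equation*}
  The variable $Y_m$ is independent of~$t$, and $\Pr(Y_m>y)=(1-vG(y))^m$ for $0<y<1$.
  Integrating over $y$ and summing over $m$ gives
  \begin{equation}
    \label{eq:upper}
    J(s)\le(1-v)\int_0^1K(vG(y))\,dy .
  \end{equation}
  The series for $K$ shows that
  \begin{equation*}
    0\le-K'(u)=\sum_{m\ge1}\frac{m}{m+2}(1-u)^{m-1}\le\frac1u ,
  \end{equation*}
  and therefore $K(vG(y))\le K(vy)+\big(\ln(y/G(y))\big)_+$. We insert this
  in~\eqref{eq:upper} and use~\eqref{eq:mean} and~\eqref{eq:G}. The result is
  $J(s)\le-\ln v+2(1-v)$.

  Averaging over $s$ proves $I_{SK}\le I_*\le I_{SK}+2\delta$. Since $1-v\le-\ln v$, we
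  have $\delta\le I_{SK}$, which gives the factor three. Moreover $\delta\le1$, and two
  nats are less than three bits.\qed
\end{proof}

In the affine plane of the introduction we have $N(s)=\Scal$ for all~$s$, so $I_*=0$,
whereas $I_{\min}=\log q$ bits.

For small systems a simpler estimate can be sharper. We have
$\min_i\Phi_m(C_i(s))\le\mathbf{1}[t\notin N(s)]\,\Phi_m(C_1(s))$. If
$v_1=p(C_1(s))<1$, then~\eqref{eq:mean} and the independence of $t$ from the $r_j$ and
$f_j$ give
\begin{equation*}
  J(s)\le\frac{1-p(N(s))}{1-v_1}\,\ln\frac1{v_1}.
\end{equation*}
Let $\gamma$ be the information, in bits, that two independent uniform bits share about
their concatenation according to~$I_*$. Here $v_1=\frac12$ and $p(N(s))=\frac34$, so
$\log(4/3)\le\gamma\le\frac12$.

This determines the shape of the decomposition in the XOR-example of~\cite{BROJ}, where
$X_3=X_1\oplus X_2$ and $S=(X_1,X_2,X_3)$. The three variables together share nothing.
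Any two of them share $\gamma$ bits and jointly determine~$S$. By~\eqref{eq:moebius},
each node $\{X_i\}\{X_j\}$ has $I_\partial=\gamma$, each node $\{X_i\}\{X_j,X_l\}$ has
$I_\partial=1-2\gamma$, and the node formed by the three pairs has
$I_\partial=3\gamma-1$. All other terms vanish.

\section{How Little Can Independent Variables Share?}
\label{sec:lower}

From here on we measure information in bits again. Could another admissible measure be
much smaller than~$I_*$? The argument of~\cite{RBOJ} adds the variable $X_1\oplus X_2$ to
two independent bits and finds that some pair must share information. We add \emph{all}
linear functions of $S$ to the system. Each node of the PI lattice then defines a
monotone property of subspaces, and such properties have sharp thresholds by the
following result of Rossman.

\begin{lemma}[{\cite[Theorem 2]{Rossman}}]
  \label{lem:rossman}
  Let $Q$ be a non-empty proper family of subspaces of $\Fb_2^d$ that is closed under
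  taking subspaces, and let $1\le j\le d-1$. If $Q$ contains a fraction $1/(1+z)$ of the
  subspaces of dimension~$j$, then it contains at most a fraction $1/(1+2z)$ of the
  subspaces of dimension $j+1$.
\end{lemma}

\begin{theorem}
  \label{thm:lower}
  Let $I_\cap$ be admissible. Let $S$ be uniform on $\Fb_2^d$, let $\A_1,\dots,\A_k$ be
  linear functions of $S$ of ranks $b_1,\dots,b_k\ge1$, and put $\sigma=\sum_i2^{-b_i}$.
  Then
  \begin{equation*}
    I_\cap(S:\A_1;\dots;\A_k)\ge\log\frac1\sigma-3 .
  \end{equation*}
  If moreover the $\A_i$ are pairwise independent, then $I_\cap\ge I_{SK}-\log9$.
\end{theorem}
\begin{proof}
  For the first statement we may assume $k\ge2$ and $\sigma<\frac18$, by \textbf{(I)}
  and~\textbf{(GP)}. Choose the integer $\ell$ for which $\varepsilon=2^\ell\sigma$ lies in
  $(\frac12,1]$. Then $1\le\ell<b_i\le d$ for all~$i$, because
  $2^{-b_i}<\sigma\le2^{-\ell}$.

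  Consider the system of all variables $X_v=\langle v,S\rangle$ with $0\ne v\in\Fb_2^d$.
  For a non-zero subspace $V$ let $\A_V=\{X_v:0\ne v\in V\}$, so that $I(S:\A_V)=\dim V$.
  By \textbf{(Inv)} we may take $\A_i=\A_{V_i}$ with $\dim V_i=b_i$. For an antichain
  $\beta$ of this system, let $U_\beta$ be the family of non-zero subspaces $V$ such that
  $\A_V$ contains a member of~$\beta$. This family is closed upwards and contains
  $\Fb_2^d$. Let $\mu_\beta(j)$ be the fraction of the $j$-dimensional subspaces that
  belong to it. Averaging~\eqref{eq:moebius} for a single argument $\A_V$ over all $V$ of
  dimension $j$ gives
  \begin{equation}
    \label{eq:levels}
    \sum_\beta I_\partial(S:\beta)\,\mu_\beta(j)=j,\qquad1\le j\le d .
  \end{equation}

  For an invertible matrix $g$ we have $X_{gv}=\langle v,g^{\top}S\rangle$, and $g^{\top}S$
  is a uniformly distributed relabelling of~$S$. By \textbf{(Inv)}, replacing every $V_i$
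  by $gV_i$ does not change the shared information. If $g$ is chosen uniformly, then $gV_i$
  is a uniform subspace of dimension~$b_i$. We average~\eqref{eq:moebius} over~$g$. The
  union bound and \textbf{(LP)} yield
  \begin{equation}
    \label{eq:union}
    I_\cap(S:\A_1;\dots;\A_k)\ge\sum_\beta I_\partial(S:\beta)
    \Big(1-\sum_i\big(1-\mu_\beta(b_i)\big)\Big)_+ .
  \end{equation}

  We claim that every $\mu=\mu_\beta$ satisfies
  \begin{equation}
    \label{eq:claim}
    \Big(1-\sum_i\big(1-\mu(b_i)\big)\Big)_+
    \ge\mu(\ell)-(1+2\varepsilon)\big(\mu(\ell+1)-\mu(\ell)\big).
  \end{equation}
  If $\mu(\ell)=0$, then the right hand side is not positive. If $\mu(\ell)=1$, then both
  sides equal one. Otherwise write $\mu(\ell)=z/(1+z)$ with $z>0$. Repeated application of
  Lemma~\ref{lem:rossman} to the complement of $U_\beta$ gives
  $1-\mu(j)\le1/(1+2^{j-\ell}z)$ for $\ell\le j\le d$. In particular,
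  $1-\mu(b_i)\le2^{\ell-b_i}/z$, so the left hand side of~\eqref{eq:claim} is at least
  $(1-\varepsilon/z)_+$. Furthermore $\mu(\ell+1)\ge2z/(1+2z)$, so the right hand side is
  at most
  \begin{equation*}
    \frac z{1+z}-\frac{(1+2\varepsilon)z}{(1+z)(1+2z)}
    =\Big(1-\frac\varepsilon z\Big)\frac{2z^2}{(1+z)(1+2z)}
    \le\Big(1-\frac\varepsilon z\Big)_+ .
  \end{equation*}
  This proves~\eqref{eq:claim}. Combining~\eqref{eq:levels}, \eqref{eq:union}
  and~\eqref{eq:claim}, we get
  \begin{equation*}
    I_\cap\ge\ell-1-2\varepsilon=\log\frac1\sigma+\log\varepsilon-1-2\varepsilon
    \ge\log\frac1\sigma-3,
  \end{equation*}
  since $\log\varepsilon\ge2\varepsilon-2$ on $[\frac12,1]$ by concavity.

  For the second statement let $k$ and $\sigma$ be arbitrary again. Fix $s$, and let $Z$
  count the indices $i$ with $S\in C_i(s)$. By pairwise independence, $\E Z=\sigma$ and
  $\E Z^2\le\sigma+\sigma^2$. Hence
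  \begin{equation}
    \label{eq:second}
    p(N(s))=\Pr(Z>0)\ge\frac{(\E Z)^2}{\E Z^2}\ge\frac\sigma{1+\sigma},
  \end{equation}
  and so $2^{I_{SK}}\le1+1/\sigma$. On the other hand, \textbf{(GP)} and the first
  statement give $2^{I_\cap}\ge\max\{1,1/(8\sigma)\}\ge\frac19(1+1/\sigma)$.\qed
\end{proof}

\begin{corollary}
  Let $X_1,\dots,X_k$ be independent uniform strings of $b\ge1$ bits, where $k\le2^b$, and
  let $S=(X_1,\dots,X_k)$. Every admissible measure satisfies
  $I_\cap(S:X_1;\dots;X_k)\ge b-\log k-3$, and the admissible measure $I_*$ satisfies
  $I_*(S:X_1;\dots;X_k)<b-\log k+3$.
\end{corollary}
\begin{proof}
  The lower bound is Theorem~\ref{thm:lower} with $\sigma=k2^{-b}$. The function
  $-\ln v+2(1-v)$ decreases in~$v$. So by Theorem~\ref{thm:main} and~\eqref{eq:second},
  $I_*$ is at most $\ln(1/\sigma)+\ln(1+\sigma)+2/(1+\sigma)$ nats. The sum of the last two
  terms equals $2$ at $\sigma=0$ and decreases on $[0,1]$.\qed
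\end{proof}

In this example $I_{\min}=I_I=b$. Thus the values of $I_{\min}$ can be lowered by $\log k$
bits and no further, up to an error of three bits.

Some symmetry is necessary in Theorem~\ref{thm:lower}. Fix a product distribution of two
variables $Y_1,Y_2$ in which all joint states have different probabilities. If $S$ has this
distribution up to relabelling, then $Y_1$ and $Y_2$ are functions of $S$ that can be
recognized from the probabilities alone. For such $S$ apply Lemma~\ref{lem:min} to the two
terms $I(Y_1:\A)$ and $I(Y_2:\A|Y_1)$, and for all other $S$ use~$I_I$ (compare the
order-dependent decomposition in~\cite{MMWG}). This measure is admissible, and it gives
$I_\cap(S:Y_1;Y_2)=0$. Yet $I_{SK}$ is arbitrarily large if $Y_1$ and $Y_2$ are close to
uniform on large sets.

\section{Conclusions}

We have seen that the game theoretic proposal of~\cite{BROJ} is compatible with the PI
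lattice and with local positivity, up to a bounded error. The measure $I_*$ gives a
non-negative decomposition for all finite distributions. For noiseless observations it stays
within three bits and within a factor of three of the value of shared knowledge, however many
agents there are. In particular, local positivity does not force such agents to share
information when they share no knowledge. For pairwise independent linear observations of a
uniform bit string, shared knowledge is also a lower limit for every admissible measure, up to
$\log9$ bits.

We have not achieved equality, and we have not tried to optimize the constants. It remains open
whether some admissible measure coincides with $I_{SK}$ for all noiseless observations. Nor do we
claim that $I_*$ satisfies left monotonicity or the left chain rule of~\cite{BROJ}.

\end{document}
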